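# Choosing the Hypertree in Multi-agent Bayesian Networks with Interface-dependent Communication Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a multiply sectioned Bayesian network regain global consistency by passing belief along a hypertree, and they are off-line while doing so. Xiang minimized the absolute and the average off-line time, separately, for a given hypertree and root. The same $n$ agents may admit many hypertrees, and the choice can matter by a factor of order $n/\log n$. We optimize the hypertree, the root and the order of updates together, assuming that the time of an update is determined by its interface and its direction.

Let $\lambda$ be the largest number of non-maximal interfaces held by one agent. For fixed $\lambda$ we give a polynomial-time approximation scheme under either criterion, provided that a superset interface never takes less time and that inward times are proportional to outward times. For $\lambda=0$, which includes every weighted tree, neither proviso is needed and both criteria are approximated at once. For $\lambda=0$ and unit times we minimize the absolute off-line time exactly, which solves telephone broadcasting on block graphs in polynomial time. For unrestricted $\lambda$ and proportional times we approximate the absolute off-line time within $4\log_2 n$, and show that no constant factor is achievable from a given root unless P = NP.

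## 1 Introduction

Communication in a multiply sectioned Bayesian network (MSBN) is usually scheduled after the agents have been organized into a hypertree. Xiang [21] showed that an inward pass followed by an outward pass restores global consistency. For a given hypertree and root, he found the schedules of minimal absolute off-line time and those of minimal average off-line time [21, Theorems 25, 27 and 30]. He observed that the two criteria can conflict, and left the choice of root aside.

Fixing the hypertree can be expensive. Agents that hold the same variables can relay belief about them to one another, whereas a given hypertree may force them all to queue at one agent. No choice of root or order removes such a queue.

The outward pass is a form of *telephone broadcasting*. Optimal orders and roots are known for trees [20, 12]. When the tree must be chosen inside a graph, the problem is NP-hard even for cactus graphs [5], and the best published ratio for general unweighted graphs that we know of is $O(\log n/\log\log n)$ [8]. Hypertrees have been chosen to minimize total cost [11], diameter [1] and depth [17]. These measures ignore the fact that an agent serves its neighbours one at a time.

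This paper compares its schedules with the best schedule on *any* hypertree of the given agents. We assume that the time of an update depends only on the interface and the direction. Every weighted tree treated in [21] is an instance of this model. The difficulty of an instance is governed by its *nesting number* $\lambda$ (Definition 2).

Section 2 presents the model and shows that changing the hypertree preserves consistency. Section 3 describes all hypertrees by one recursive decomposition.

Section 4 shows that, for monotone times, every schedule is close to one in which only a bounded number of updates per interface need individual planning. Section 5 derives our main result from this. For fixed $\lambda$ and monotone, proportional times, either off-line time can be approximated within $1+\varepsilon$ in polynomial time. For $\lambda=0$ and arbitrary times, so can the whole trade-off between the two.

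Section 6 minimizes the absolute off-line time exactly for $\lambda=0$ and unit times. Section 7 gives a logarithmic approximation of it for any $\lambda$ and proportional times. It also shows that, for a given root, neither the error $\varepsilon$ nor the restriction on $\lambda$ can be dropped from the main result unless P = NP. Section 8 discusses related work and limitations.

## 2 Communication over Alternative Hypertrees

### 2.1 Hypertrees and interfaces

Let $\mathcal N$ be a set of $n\ge2$ agents. Agent $x$ *holds* a set $V_x$ of variables. For a set $S$ of variables, let $A(S)=\{x:S\subseteq V_x\}$.

A *hypertree* is a tree on $\mathcal N$ in which the holders of each variable are connected. Every non-empty $A(S)$ is then a subtree. The *interface* of a link $xy$ is $V_x\cap V_y$. We assume that a hypertree with non-empty interfaces exists. In a hypertree rooted at $r$, the *entry* $S(x)$ of $x\ne r$ is the interface of the link to its parent.

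The following facts are standard (compare [11]).

**Lemma 1 (Rewiring)**

1. *All hypertrees have the same multiset of interfaces.*
2. *Let $S(\cdot)$ be the entries of a hypertree rooted at $r$. Any tree on $\mathcal N$ rooted at $r$, in which the parent of each $x\neq r$ holds $S(x)$, is a hypertree with the same entries.*

Proof:

If $A(S)\neq\emptyset$, exactly $|A(S)|-1$ links of a hypertree have an interface containing $S$. Downward induction on $S$ gives the first statement.

In any tree on $\mathcal N$, the sum of $|V_x\cap V_y|$ over the links is at most $\sum_a(|A(\{a\})|-1)$, where $a$ ranges over the variables. Equality holds exactly for hypertrees. The new tree has sum at least $\sum_x|S(x)|$, which is already this maximum. So it is a hypertree and no entry has grown. □

We may therefore speak of the interfaces of the system.

**Definition 2 (Nesting number)** *An interface is* **maximal** *if no other interface properly contains it. The* **nesting number** *$\lambda$ is the largest number of distinct non-maximal interfaces contained in one set $V_x$.*

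If each agent shares at most $s$ variables with the others, then $\lambda\le2^s$. A bound on $\lambda$ limits neither the number of maximal interfaces at an agent nor the number of holders of an interface.

### 2.2 The communication model

**Model 3 (Communication with a free hypertree)**

For each possible root $r$, every interface $S$ has positive rational weights $w_{in}(S)$ and $w_{out}(S)$.

1. A *distribution schedule* consists of a hypertree rooted at $r$ and, for each $x\ne r$, an interval of length $w_{out}(S(x))$ in which the parent of $x$ *calls* $x$. The root is informed at time $0$. Any other agent is informed when the call to it ends. An agent makes calls only after it is informed, and takes part in one call at a time.
2. A *collection schedule* is the time reversal of a distribution schedule for the weights $w_{in}$.
3. A *communication schedule* is a collection schedule followed by a distribution schedule. The two hypertrees may differ, but they have the same root and the same entries.

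The weights are *monotone* if, in both directions, $S\subseteq S'$ implies $w(S)\le w(S')$. They are *proportional* if, for each root, $w_{in}$ is a multiple of $w_{out}$. Both properties hold when the time is proportional to the size of the transmitted table. Monotonicity is vacuous when $\lambda=0$.

In a distribution schedule, let $t(x)$ be the time when $x$ is informed, and let $t_{on}(x)$ be the end of the last call involving $x$. The *length* is $\max_x t_{on}(x)$. Deleting idle time increases none of these quantities. Let superscripts $c$ and $d$ refer to the reversed collection and to the distribution. The two criteria of [21] are

$$\Delta_{abs}=\max_x t^c_{on}(x)+\max_x t^d_{on}(x),\qquad \Delta_{ave}=\frac1n\sum_x\bigl(t^c_{on}(x)+t^d_{on}(x)\bigr).\tag{1}$$

The use of time reversal is the duality of [21, Theorem 27]. If $w_{in}=\rho\,w_{out}$, a distribution schedule can be *mirrored*: we precede it by its own reversal, scaled by $\rho$. By (1), the optimum of either criterion at a root is then $1+\rho$ times the optimum for distribution alone. Hence mirroring preserves approximation ratios. We write $w$ for $w_{out}$ when studying distribution.

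**Example 4** Take any weighted tree, and give each link its own variable, held by the two ends. The hypertree is unique, $\lambda=0$, and Model 3 becomes the graphical model of [21].

Now let all agents share one set of variables and nothing else, with unit weights. Again $\lambda=0$, but every tree is a hypertree. On a star, every root and order give $\Delta_{abs}\ge2(n-1)$. Doubling the number of informed agents in each round, and mirroring, gives $\Delta_{abs}=2\lceil\log_2n\rceil$.

### 2.3 Consistency

As in the proof of [21, Theorem 6], we regard the belief of agent $x$ as one table $B_x$, and write $B_x(S)$ for its marginal on $S$. We use $0/0=0$. In a globally consistent state with joint distribution $P$, we have $B_x=P(V_x)$ and

$$P=\prod_xB_x\Big/\prod_{x\ne r}P(S(x)).$$

By Lemma 1 this holds for every rooted hypertree.

Evidence multiplies the tables by local factors. During collection, the parent of $x$ multiplies its table by $B_x(S(x))/P(S(x))$. During distribution, an agent $x$ called by $u$ multiplies its table by $B_u(S(x))/B_x(S(x))$.

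**Proposition 5 (Consistency)** *Suppose evidence of positive probability is entered in a globally consistent state. After any communication schedule, every $B_x$ is proportional to the posterior distribution of $V_x$.*

Proof:

After collection, the posterior is proportional to $B_r\prod_{x\ne r}B_x/B_x(S(x))$. Sum out variables from the leaves of the collection hypertree towards its root. This shows that $B_r$ is proportional to the posterior of $V_r$. It also shows that $B_x/B_x(S(x))$ is the posterior of $V_x$ given $S(x)$, wherever the latter is defined. Thus $x$ obtains its posterior on receiving the posterior of $S(x)$, whoever sends it. Induction along the distribution hypertree completes the proof. □

## 3 Branches and Gates

Fix the root $r$. We define *pairs* $(U,v)$ with $v\in U\subseteq\mathcal N$ recursively. The first pair is $(\mathcal N,r)$, and we put $I(\mathcal N)=\emptyset$.

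Given a pair $(U,v)$, join two agents of $U\setminus\{v\}$ if they share a variable outside $V_v$. The components are the *branches* of the pair. For a branch $K$, put $I(K)=V_v\cap\bigcup_{x\in K}V_x$. A *gate* of $K$ is an agent $x\in K$ holding $I(K)$, and each gate gives a new pair $(K,x)$. A *gate choice* selects one gate in each branch, starting from $(\mathcal N,r)$ and continuing in the selected pairs.

**Lemma 6 (Decomposition)** *Let $K$ be a branch of a pair $(U,v)$.*

1. *$I(K)$ is the set of variables that $K$ shares with $\mathcal N\setminus K$. In every hypertree, $K$ is a subtree, and no link inside $K$ has its interface contained in $V_v$.*
2. *$I(K)$ is an interface and $I(K)\not\subseteq I(U)$. The branch has a gate, which is unique if $\lambda=0$.*
3. *The entries of hypertrees rooted at $r$ are exactly the assignments obtained from gate choices by giving the gate of each branch $K$ the entry $I(K)$.*
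4. *There are $O(n^3)$ pairs.*

Proof:

We prove the first two statements by induction along the recursion. Variables that $U$ shares with other agents lie in $I(U)\subseteq V_v$. So a variable outside $V_v$ that is held in $K$ is held only in $K$. This identifies $I(K)$ and shows that $K$ is a subtree. A link inside $K$ separates two agents that share a variable outside $V_v$, and its interface contains that variable.

Consider the link by which a hypertree leaves $K$ towards $v$. Its interface is $I(K)$, so its end in $K$ is a gate. The link lies inside $U$. Hence $I(K)\not\subseteq I(U)$, by the first statement applied to $U$, or by non-emptiness if $U=\mathcal N$. Two gates would be joined inside $K$ by links whose interfaces properly contain $I(K)$. This is impossible if $\lambda=0$.

For a hypertree rooted at $r$, the same argument shows that the highest agents of the branches form a gate choice with the stated entries. Conversely, given a gate choice, link $v$ to the chosen gate of each of its branches. A variable of $V_v$ held in a branch is held by its gate, and any other variable is confined to one branch. By induction this is a hypertree with the stated entries. We call it the *flat* hypertree.

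Finally, $K$ is a component of the graph on $\mathcal N$ that joins agents sharing a variable outside $I(K)$. There are fewer than $n$ interfaces, hence fewer than $n^2$ branches. □

Fix a gate choice. For an interface $S$, the highest agent of $A(S)$ is the only agent of $A(S)$ that is the root or whose entry does not contain $S$. It is therefore the same in all hypertrees with these entries. We call it the *owner* $o(S)$.

By Lemma 6, the gates of the branches of a selected pair $(U,v)$ have entries owned by $v$. Every agent other than $r$ is the chosen gate of exactly one branch. So $v$ owns exactly the interfaces $I(K)$ of its branches, and the agents with these entries are exactly the gates of these branches. Every other interface held by $v$ is contained in $I(U)$.

## 4 Plans

In this section and the next, $0<\varepsilon\le1$ is a fixed rational and $\gamma=1+\varepsilon$. Choose an integer $k\ge\max(\lambda/\varepsilon,\varepsilon^{-2})$ such that

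$$\lceil\log_2(Y(Y+1))\rceil\le\varepsilon Y\quad\text{for all real }Y\ge k,\tag{2}$$

and put $Q=(\lambda+1)2^{k+1}$. Until Theorem 13, the weights are monotone positive integers. Let $W$ be the total weight of the links of a hypertree, and let $H=4W$.

For $2^i\le j<2^{i+1}$, put $h_j=i+\lceil\log_2((i+1)(i+2))\rceil$. These are the word lengths of a universal code in the manner of Elias [6], and

$$\sum_{j\ge1}2^{-h_j}\le\sum_{i\ge0}\frac1{(i+1)(i+2)}=1.\tag{3}$$

We plan the first few calls over each interface individually. The remaining agents inform one another along a code tree. A related division into an exact top part and a coded remainder is used in [10] for prefix codes.

**Definition 7 (Plan)** *A* **plan** *consists of a gate choice, an integer* **base time** *$b(x)\in[0,H]$ for each agent, with $b(r)=0$, and a set of* **ports**.

*A port has an interface $S$, a caller $u\in A(S)$ and an integer time $\tau\le H$. Its weight is $w(S)$. Its* **delay** *is $\tau-b(u)$, which must be at least $w(S)$. A* **direct** *port has one seat, at time $\tau$. A* **coded** *port has seats $j=1,\dots,n$, at times $\tau+h_jw(S)$. We require:*

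1. *Each $x\ne r$ has its own seat at a port with interface $S(x)$, and $b(x)$ is the time of that seat. Seats may be empty.*
2. *Each interface has at most $Q$ ports.*
3. *For each maximal $S$, the owner $o(S)$ is the caller of at least one port of $S$, and at most one of these ports has delay greater than $Qw(S)$.*

*The plan has* **speed** *$\alpha\ge1$ if, for every agent and every $d>0$, the agent's ports of delay at most $d$ have total weight at most $\alpha d$. The* **finishing time** *$f(x)$ is the largest of $b(x)$ and the times of the ports with caller $x$.*

**Lemma 8 (From plans to schedules)** *A plan of speed $\alpha$ yields in polynomial time a distribution schedule with $t_{on}(x)\le\alpha f(x)$ for all $x$.*

Proof:

A port is executed by calling one of its occupants, if it has any. The occupant of a direct port is then *free*.

For a coded port, (3) and Kraft's inequality give a binary tree whose leaves are the occupants, with seat $j$ at depth at most $h_j$. Contract the nodes that have one child. The called occupant takes charge of this tree. An agent in charge of an internal node calls an occupant in the subtree that does not contain its own leaf, and hands that subtree over. It continues in the other subtree, and is free on reaching its own leaf.

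The root is free at time $0$. Once free, each agent executes its ports in order of delay. By induction on base times, $x$ is free by time $\alpha b(x)$. Indeed, a port with caller $u$ and time $\tau$ is completed by $\alpha b(u)+\alpha(\tau-b(u))=\alpha\tau$, and the occupant of a coded seat $j$ is free at most $h_jw(S)$ later. It follows that $t_{on}(x)\le\alpha f(x)$.

Each $x\neq r$ is called once, by an informed holder of $S(x)$. By Lemma 1 the calls form a hypertree with the planned entries. □

**Lemma 9 (From schedules to plans)** *For every distribution schedule there is a plan of speed $1$ with $f(x)\le\gamma^2t_{on}(x)$ for all $x$.*

Proof:

Delete idle time, so that all times are integers not exceeding $W$. Use the gate choice of the schedule's hypertree.

Call $u\in A(S)$ *$S$-early* if $t(u)\le t(o(S))+kw(S)$, and *$S$-late* otherwise. Links inside $A(S)$ weigh at least $w(S)$. The number of informed agents in $A(S)$ thus at most doubles in time $w(S)$, and at most $2^k$ agents are $S$-early. We need one more observation.

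$(*)$ If $u$ is $S$-early, every $y\ne o(S)$ on the path from $o(S)$ to $u$ is $S(y)$-early.

Indeed, $S\subseteq S(y)$ gives $w(S(y))\ge w(S)$ and $t(o(S(y)))\ge t(o(S))$, while $t(y)\le t(u)$.

(Step 1: pauses) Whenever an $S$-early agent $u$ has an $S$-late child, let $y(u,S)$ be the first such child called. If $S$ is non-maximal, let $u$ pause for time $w(S)$ just before calling $y(u,S)$. Let $t'$ and $t'_{on}$ be the times after all pauses are inserted. The terms early and late still refer to $t$. We claim that

$$t'(z)\le\gamma t(z),\qquad t'_{on}(z)\le\gamma t_{on}(z)\quad\text{for all }z.\tag{4}$$

Let $r=u_0,\dots,u_m=z$ be the path to $z$. Divide $[0,t_{on}(z)]$ into the periods $J_i=[t(u_i),t(u_{i+1})]$ for $i<m$ and $J_m=[t(z),t_{on}(z)]$. The increase of $t_{on}(z)$ is the sum, over $i$, of the pauses before the calls that $u_i$ makes in $J_i$.

Suppose a pause for $S$ is counted in $J_i$. Then $J_i$ ends after $t(o(S))+kw(S)$. No later agent on the path is $S$-early, so $S$ is counted only once. Also $o(S)=u_g$ for some $g\le i$. The agents $u_g,\dots,u_i$ all hold $S$, and $J_g,\dots,J_i$ have total length greater than $kw(S)$.

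Each period is used in this way by at most $\lambda$ interfaces. The counted pauses therefore total at most $\lambda t_{on}(z)/k\le\varepsilon t_{on}(z)$. Omitting $J_m$ gives the bound for $t'(z)$. This proves (4).

(Step 2: ports) Each $S(x)$-early agent $x\ne r$ gets a direct port. Its caller is the parent $u$ of $x$, and its delay is $t'(x)-t'(u)$.

For each $(u,S)$ for which $y(u,S)$ is defined, create a coded port of $S$ with caller $u$. If $S$ is non-maximal, its delay runs from $t'(u)$ to the end of the pause for $S$. If $S$ is maximal, it runs to the end of the call to $y(u,S)$. In that case the call has interface $S$ and has not produced a direct port. Take the $S$-late agents with entry $S$ whose nearest $S$-early ancestor is $u$, and give them seats $1,2,\dots$ at this port in order of $t'$.

Callers are ancestors of their occupants, so these delays determine all base times and port times from the root down.

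The ports of an agent correspond to disjoint calls and pauses of that agent, so the speed is $1$. An interface has at most $2^k$ direct and $2^k$ coded ports, which gives requirement 2.

Let $S$ be maximal. Its owner has a child with entry $S$, so it has a port of $S$. At most one such port is coded. A call that produces a direct one originally ended within $kw(S)$ of $t(o(S))$. Each call is preceded by at most $\lambda$ pauses, none longer than the call itself. The delay of the direct port is thus at most $(\lambda+1)kw(S)\le Qw(S)$. This gives requirement 3.

(Step 3: base times) Let $x\neq r$, and write $S=S(x)$, $o=o(S)$ and $w=w(S)$. We show that

$$b(x)-b(o)\le\gamma\,(t'(x)-t'(o)).\tag{5}$$

By $(*)$, every $S$-early $u$ satisfies $b(u)-b(o)=t'(u)-t'(o)$. This settles the case that $x$ is $S$-early.

Otherwise, let $x$ have seat $j$ at the coded port of $u$, where $2^i\le j<2^{i+1}$, and put $y=y(u,S)$. Consider the agents of $A(S)$ in the subtrees of the $S$-late children of $u$. The first to be informed is $y$, and the next is informed no earlier than $t'(y)+w$. Counting $u$, the number informed at most doubles in each further period $w$. So fewer than $2^i$ of them are informed before $t'(y)+iw$, and $t'(x)\ge t'(y)+iw$. Hence

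$$b(x)-b(o)\le t'(y)-t'(o)+h_jw\le t'(x)-t'(o)+\lceil\log_2((i+1)(i+2))\rceil w.$$

Put $Y=(t'(x)-t'(o))/w$. We have $Y\ge i+1$ because $t'(y)\ge t'(o)+w$. We have $Y>k$ because $x$ is $S$-late and pauses only lengthen the time from $o$ to $x$. By (2) the last term is at most $\varepsilon Yw$, which proves (5).

Induction on (5) gives $b(x)\le\gamma t'(x)$. With (4),

$$f(x)\le b(x)+t'_{on}(x)-t'(x)\le\gamma t'_{on}(x)\le\gamma^2t_{on}(x)\le H.\qquad\square$$

## 5 Near-optimal Schedules over All Hypertrees

### 5.1 Sharing one agent among many interfaces

An agent may own arbitrarily many maximal interfaces, whose ports compete for its time. We isolate this problem.

A *job* has an integer weight and an integer delay in $[1,H]$. We are given some fixed jobs and a set of *items*. Item $S$ has an integer weight $w_S\ge1$ and an explicit list of *options*. An option has a cost and consists of between $1$ and $Q$ jobs of weight $w_S$. Their delays are at least $w_S$, and at most one exceeds $Qw_S$.

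A *selection* takes one option for each item. It has speed $\alpha$ if, for every $d>0$, the fixed and selected jobs of delay at most $d$ weigh at most $\alpha d$ in total.

The next lemma extends to such options the approach of Höhn, Mestre and Wiese [13] to scheduling with increased speed. The rounding is that of Shmoys and Tardos [19].

**Lemma 10 (Selection)** *For fixed $\varepsilon$ and $Q$, in time polynomial in the input size and $H$, one can either find a selection of speed $\gamma^4$ that costs no more than any selection of speed $1$, or conclude that no selection has speed $1$.*

Proof:

The *class* of $d\ge1$ is the least integer $j\ge0$ with $d\le\gamma^j$. An option is *far* if it is a single job of delay greater than $Qw_S$, and *near* otherwise. A near option has a job of delay at most $Qw_S$. A job of a near option is *hidden* if its delay exceeds $Qw_S/\varepsilon$. The *signature* of a near option consists of the class of $w_S$ and the multiset of delay classes of its non-hidden jobs.

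Each weight class has a bounded number of signatures. A selection of speed $1$ has at most $2Q$ near options in weight class $i$, since each has a job of weight greater than $\gamma^{i-1}$ and delay at most $Q\gamma^i$. There are $O(\log H)$ classes. So there are $H^{O(1)}$ candidates for the multiset of signatures. We try each, and call its elements *slots*.

Introduce a variable $y_{S,s}\ge0$ when item $S$ has an option with the signature of slot $s$. Introduce $y_{S,j}\ge0$ when it has a far option of delay class $j$. Each variable stands for the cheapest such option. Minimize the total cost subject to these constraints:

- The variables of an item sum to $1$, and those of a slot sum to at most $1$.
- For each class $j$, we have $F_j+G_j+\sum_S\sum_{j'\le j}w_Sy_{S,j'}\le\gamma^j$.

Here $F_j$ is the weight of the fixed jobs of delay class at most $j$. Likewise $G_j$ accounts for the jobs of delay class at most $j$ recorded in the slots, counting $\gamma^{i-1}$ for a job of weight class $i$. Every selection of speed $1$ is feasible for its own candidate. Take the cheapest fractional solution over all candidates, if there is one.

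For each $j$, pour the amounts $y_{S,j}$ into consecutive bins of capacity $1$, in order of non-increasing $w_S$. Treat each slot as a further bin. We obtain a fractional matching of all items to bins. By integrality of bipartite matching, its support contains a matching of all items of no greater cost. This is our selection.

An item matched to a bin of class $j$ other than the first weighs no more than the weighted content of the preceding bin. An item in the first bin weighs at most $\gamma^j/Q$. The jobs recorded in a slot weigh at most $\gamma$ times what was counted. Since $Q\ge\varepsilon^{-2}$, the non-hidden jobs of delay class at most $j$ weigh at most

$$\gamma^{j+1}+\sum_{j'\le j}\gamma^{j'}/Q\le\gamma^{j+1}+\gamma^{j+1}/(\varepsilon Q)\le\gamma^{j+2}.$$

So the non-hidden jobs of delay at most $d$ weigh at most $\gamma^3d$, for every $d>0$.

An option has at most one hidden job. If its delay is at most $d$, the same option has a non-hidden job of equal weight and of delay at most $Qw_S<\varepsilon d$. These hidden jobs therefore weigh at most $\gamma^3\varepsilon d$. The total is at most $\gamma^4d$. □

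### 5.2 Distribution schedules

Give each agent a non-decreasing *penalty* $\varphi_x:[0,\infty)\to[0,\infty]$, computable in polynomial time at rational points. The cost of a plan is $\sum_x\varphi_x(f(x)/\gamma^2)$.

Consider a pair $(U,v)$ and a port with caller in $U$. The port is *exported* if its interface $S$ is contained in $I(U)$. Otherwise $A(S)\subseteq U$ by Lemma 6, so all callers and occupants of ports of $S$ lie in $U$.

A *state* $(U,v,b,\Pi)$ specifies the base time $b$ of $v$ and the multiset $\Pi$ of interfaces and times of the exported ports, at most $Q$ for each interface. An interface contained in $I(U)$ either equals $I(U)$ or is non-maximal and held by $v$. Hence $|\Pi|\le(\lambda+1)Q$, and the number of states is polynomial in $n$ and $H$.

A *partial plan* for a state specifies the gates and base times inside $U$, the ports with callers in $U$, and the seats of $U\setminus\{v\}$, subject to Definition 7. It leaves open the kinds and occupants of the exported ports, and requirement 3 is imposed only for interfaces not contained in $I(U)$. Its cost and speed refer to the agents of $U$.

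By Section 3, a partial plan consists of exactly the following data:

- the ports of the interfaces owned by $v$;
- for each of these ports and each port in $\Pi$, a *provider*, which is $v$ or a branch $K$ with $I(K)$ containing the interface of the port;
- for each branch $K$, its own seat at a port of $I(K)$, a gate $x$, and a partial plan for $(K,x,b',\Pi_K)$. Here $b'\le H$ is the time of the seat, and $\Pi_K$ lists the ports provided by $K$.

**Algorithm 11 (Plan construction)**

Process the states $(U,v,b,\Pi)$ by increasing $|U|$. Store for each the cheapest partial plan found as follows, if any. Choices of infinite cost are discarded.

1. Enumerate an integer $e\in[b,H]$, the times and kinds of the ports of the non-maximal interfaces owned by $v$, and the providers of these ports and of those in $\Pi$. Throughout, a port of $S$ provided by $v$ must have its time in $[b+w(S),e]$.
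2. Treat each interface $S$ owned by $v$ separately. If $S$ is maximal, enumerate the times, kinds and providers of its ports, subject to requirements 2 and 3. Now $\Pi_K$ is known for every branch with $I(K)=S$. Assign these branches to the seats of $S$ by a minimum-cost matching. A seat at time $b'$ costs $K$ the least stored cost of $(K,x,b',\Pi_K)$ over its gates $x$.
3. Regard each maximal $S$ owned by $v$ as an item. Each case enumerated for $S$ in step 2 is an option. Its jobs are the ports of $S$ provided by $v$, and its cost is that of the matching. The ports provided by $v$ in step 1 are the fixed jobs. Apply Lemma 10 and assemble the partial plan.

**Theorem 12 (Near-optimal distribution)** *Fix $\lambda$ and $\varepsilon$. Let a root, monotone integer weights and non-decreasing penalties be given, and suppose some distribution schedule has finite total penalty. In time polynomial in the input size and $W$, one can find a distribution schedule such that*

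$$\sum_x\varphi_x\bigl(t_{on}(x)/(1+\varepsilon)^6\bigr)\le\sum_x\varphi_x\bigl(t^*_{on}(x)\bigr)$$

*for every distribution schedule $t^*$ from that root, on any hypertree.*

Proof:

Step 1 enumerates at most $(\lambda+1)Q$ ports, and step 2 at most $Q$ ports at a time. So the running time is polynomial.

A port of a maximal $S$ can be provided only by $v$ or by a branch with $I(K)=S$. Thus, once step 1 is fixed, different interfaces interact only through the speed condition at $v$. This justifies their separate treatment in step 2.

By induction and Lemma 10, every stored partial plan has speed $\gamma^4$. We claim that if a state has a partial plan of speed $1$ and finite cost, then one of no greater cost is stored. Consider the case of step 1 that agrees with this partial plan and has $e=f(v)$. By induction, the matchings for its ports cost no more than its own branches. Its ports at $v$ form a selection of speed $1$, so Lemma 10 returns a selection that is no more expensive. The new finishing time of $v$ is at most $e$. This proves the claim.

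Apply the claim to $(\mathcal N,r,0,\emptyset)$ and to the plan that Lemma 9 derives from $t^*$. The stored plan has cost at most $\sum_x\varphi_x(t^*_{on}(x))$. Lemma 8 turns it into a schedule with $t_{on}(x)/\gamma^6\le f(x)/\gamma^2$. □

The penalties can express deadlines for individual agents, unequal importance of agents, and powers of $t_{on}$.

### 5.3 Complete communication schedules

**Theorem 13 (Near-optimal communication)** *Fix $\lambda$ and $\delta>0$, and let the weights be positive rationals. The following can be found in polynomial time. The comparison is with all roots, all hypertrees and all orders.*

1. *If the weights are monotone and proportional: for either of $\Delta_{abs}$ and $\Delta_{ave}$, a communication schedule within a factor $1+\delta$ of the minimum.*
2. *If $\lambda=0$, with arbitrary weights: a list of communication schedules such that, for every communication schedule with values $\Delta^*_{abs}$ and $\Delta^*_{ave}$, some listed schedule has both*
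$$\Delta_{abs}\le(1+\delta)\Delta^*_{abs}\quad\text{and}\quad\Delta_{ave}\le(1+\delta)\Delta^*_{ave}.$$

Proof:

Choose $\varepsilon$ with $\gamma^7\le1+\delta$. Fix a root and a direction, with largest weight $w_{max}$. Put $\eta=\varepsilon w_{max}/n^2$, and replace $w$ by $\hat w=\lceil w/\eta\rceil$. These weights are monotone, and their total $\hat W$ is polynomial in $n$.

Without idle time, $t_{on}(x)$ is a sum of fewer than $n$ link weights. For the same hypertree and orders, therefore,

$$t_{on}(x)\le\eta\,\hat t_{on}(x)\le t_{on}(x)+\varepsilon w_{max}/n.$$

Every hypertree has a link of weight $w_{max}$, so the maximum and the mean of $t_{on}$ are at least $w_{max}/n$. Rounding thus loses at most a factor $\gamma$ in each.

For each positive integer $L\le\hat W$, run the algorithm of Theorem 12 with $\varphi_x(t)=t$ for $t\le L$ and $\varphi_x(t)=\infty$ otherwise. List the schedules returned, with the true weights and no idle time. Given any schedule $t^*$ without idle time, take $L=\max_x\hat t^*_{on}(x)$. The corresponding listed schedule is within $\gamma^7$ of $t^*$ in both the maximum and the mean of $t_{on}$.

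For the first statement, mirror the listed distribution schedules of all roots and take the best. For the second, the root determines the entries, by Lemma 6. So we may combine every listed collection schedule with every listed distribution schedule of the same root. Equation (1) gives the bounds. □

## 6 Exactly Optimal Schedules for Unit Weights

We identify a finite set $Z$ of non-negative integers with the number $\sum_{i\in Z}2^i$. Minimizing sets of labels in this order is a device from the edge ranking of trees [15]. The last step of the proof below is akin to the greedy algorithm for stars of cliques [3].

**Theorem 14 (Optimal schedule)** *If $\lambda=0$ and all weights are $1$, a shortest distribution schedule from any given root, over all hypertrees, can be found in polynomial time. Hence so can a communication schedule of minimal $\Delta_{abs}$.*

Proof:

A *labelling* of a pair $(U,v)$ is a hypertree on $U$ rooted at $v$, with a non-negative integer label $\ell(x)$ for each $x\ne v$. Siblings have different labels, and labels decrease away from $v$. Letting $x$ be informed at time $L-\ell(x)$ identifies labellings with labels below $L$ and integer schedules of length at most $L$.

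Let $\mu(U,v)$ be the numerically least set of labels on the children of $v$, over all labellings. The minimal length is $1+\max\mu(\mathcal N,r)$. Making one call at a time shows that $\mu(U,v)<2^n$. We compute $\mu$, and a labelling that attains it, by increasing $|U|$.

Since $\lambda=0$, each branch has one gate, and an interface $S$ owned by $v$ is held only by $v$ and the gates with entry $S$. A hypertree on $U$ thus consists of hypertrees on the branches and, for each such $S$, an arbitrary tree on $v$ and the gates of $S$.

We use the following *chaining* operation. Suppose an agent calls gates $x_1,\dots,x_j$ of $S$ with labels $\ell_1>\dots>\ell_j$, and may use an unused label $\ell_0>\ell_1$. Let it call only $x_1$ among them, with label $\ell_0$, and let $x_i$ call $x_{i+1}$ with label $\ell_i$. This is valid, because $x_i$ now has label $\ell_{i-1}>\ell_i$ and its former children have labels below $\ell_i$.

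(Step 1: optimal branches suffice) Let $x$ be the gate of $K$, and put $P_x=\mu(K,x)$. Suppose the children of $x$ inside $K$ have label set $P'>P_x$. The largest label $\ell_0$ on which the two sets differ lies in $P'$. Replace the labelling of $K$ by the optimal one, which frees $\ell_0$. Use $\ell_0$ to chain those calls from $x$ to other gates whose labels are below $\ell_0$.

The result is a labelling. The labels on the children of $v$ and the labellings inside other branches are unchanged. We may therefore assume that every gate $x$ uses $P_x$ inside its branch.

(Step 2: one number per interface) Call $Z$ *sufficient* for $S$ if the gates of $S$ can be attached and labelled, given the sets $P_x$, so that $v$ uses only labels in $Z$ for them. If $Z$ is sufficient and $Z'>Z$, then $Z'$ is sufficient: chain the calls of $v$ below the largest label on which the sets differ. So the sufficient sets are those with $Z\ge a_S$, for some number $a_S\ge1$. Binary search finds $a_S$, given a test for sufficiency.

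The test assigns the labels $i=0,1,\dots,\max Z$ in turn. A gate $x$ is *ripe* at $i$ if all labels in $P_x$ are below $i$. Only ripe gates can receive label $i$. Let $N_i$ be the number of ripe gates not yet labelled. Let $c_i$ be the number of unripe gates $x$ with $i\notin P_x$, plus one for $v$ if $i\in Z$.

The gates labelled $i$ need distinct parents. Each parent is one of these $c_i$ agents or a ripe gate left for a larger label. So at least $\max(0,\lceil(N_i-c_i)/2\rceil)$ ripe gates are left. We attain this bound by using the $c_i$ agents first and pairing the remaining ripe gates.

The bound is non-decreasing in $N_i$, and neither $c_i$ nor the number of newly ripe gates depends on our choices. By induction this procedure leaves the fewest unlabelled gates after every step. If it leaves none, labels increase along parent pointers, so the pointers lead to $v$. Conversely, a valid attachment uses no label above $\max Z$. Hence $Z$ is sufficient exactly when the procedure leaves no gate unlabelled.

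(Step 3: combining interfaces) Now $\mu(U,v)$ is the least $Z$ that contains disjoint sets $Z_S\ge a_S$, one for each $S$ owned by $v$. To test a given $Z$, give its largest label $i$ to an interface with the largest positive remaining demand, subtract $2^i$ from that demand, and repeat. Accept if no positive demand remains.

To see that this is correct, suppose $S$ has the largest demand but a solution gives $i$ to $S'$. Then $Z_{S'}\ge2^i>Z_S\ge a_S\ge a_{S'}$, so the two sets can be exchanged. An unused $i$ can be added to $Z_S$.

Supersets of accepted sets are accepted. We can therefore determine $\mu(U,v)$ from label $n-1$ downwards: omit a label exactly when the labels already chosen, together with all smaller labels, are accepted.

All numbers have $O(n)$ bits. Mirroring, and trying all roots, gives the statement on $\Delta_{abs}$. □

A *block graph* is a connected graph in which every block is a clique. Telephone broadcasting asks for a shortest unit-weight distribution schedule from a given vertex, over all spanning trees of a graph.

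**Corollary 15 (Block graphs)** *Telephone broadcasting is solvable in polynomial time on block graphs.*

Proof:

Take one variable for each block, held by the vertices of that block. The hypertrees are the unions of one spanning tree from each block, that is, the spanning trees of the graph. Two vertices share at most one block, so all interfaces are singletons and $\lambda=0$. □

## 7 Unrestricted Nesting and Lower Bounds

### 7.1 A logarithmic approximation

We use the theorem of Lenstra, Shmoys and Tardos [16] that jobs can be assigned to unrelated machines, in polynomial time, with maximum load at most twice the optimum. Broadcasting by recursion on separators goes back at least to [14].

**Theorem 16 (Any nesting number)** *For arbitrary $\lambda$ and arbitrary positive weights, a distribution schedule from a given root, of length at most $4\log_2n$ times the minimum over all hypertrees, can be found in polynomial time. For proportional weights, the same factor holds for $\Delta_{abs}$ over all roots.*

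Proof:

Let $L$ be the minimal length. Choose the gates so that the flat hypertree has least weighted depth $D$, by the recursion

$$D(U,v)=\max_K\Bigl(w(I(K))+\min_{x\text{ gate of }K}D(K,x)\Bigr),$$

where the empty maximum is $0$. In any hypertree, $o(S(x))$ is a proper ancestor of $x$. So flattening an optimal hypertree does not increase its depth, and $D\le L$. We keep the chosen entries and owners from now on.

For each interface $S$, join two agents of $A(S)$ if they share a variable outside $S$. Let $R(S)$ be the component of $o(S)$. In every hypertree, $R(S)$ is a component of the subtree $A(S)$ after the links with interface $S$ are deleted. So the optimal hypertree has a link with interface $S$ and an end in $R(S)$.

The links at any agent of the optimal hypertree weigh at most $L$ in total. Hence the interfaces $S$ can be assigned to agents in $R(S)$ so that each agent receives weight at most $L$. By [16] we find an assignment $p(S)\in R(S)$ with weight at most $2L$ per agent.

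Start from the flat hypertree. For one $S$ after another, arrange the agents with entry $S$ in a path hanging from $p(S)$. The path from $r$ to $p(S)$ has no link with interface $S$, so each step leaves a rooted tree. By Lemma 1 it is a hypertree with the same entries. In the final hypertree $T$, the links from any agent to its children weigh at most $3L$.

Let $y$ be a proper ancestor of $x$ in $T$. Put $x_0=x$ and $x_{i+1}=o(S(x_i))$, and let $x_m$ be the last term that is a proper descendant of $y$. Then $y$ lies on the path from $x_m$ to $o(S(x_m))$, so it holds $S(x_m)$. The calls $y\to x_m\to\dots\to x_0$ inform $x$ within time $D$, and use only agents on the path from $y$ to $x$. If some of these agents are already informed, we start from the last such agent.

We proceed in stages, maintaining disjoint subtrees of $T$ whose highest agents are informed. Initially the only subtree is $T$. In each subtree, in parallel, inform a centroid as above, let it call its uninformed children in that subtree, and delete it. A stage takes time at most $D+3L\le4L$. It leaves subtrees of at most half the size, whose highest agents are informed.

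After $\lfloor\log_2n\rfloor$ stages all agents are informed. Each agent other than $r$ was called once by a holder of its entry, so Lemma 1 applies. Mirroring, and trying all roots, gives the last statement. □

### 7.2 Lower bounds

Dinur, Guruswami, Khot and Regev [4] proved the following for every $q\ge3$ and $\delta>0$. It is NP-hard to distinguish $q$-uniform hypergraphs in which a fraction at most $1/(q-1)+\delta$ of the vertices meets all edges from those in which a fraction at least $1-\delta$ is needed. We amplify this gap by recursive composition, as Elkin and Kortsarz [7] did for directed broadcasting.

**Theorem 17 (Hardness)** *Consider the minimal length of a distribution schedule from a given root, over all hypertrees.*

1. *It is NP-hard to compute when $\lambda=0$ and the weights are integers written in binary.*
2. *It is NP-hard to approximate within any constant when $\lambda$ is unrestricted, even if all weights are $1$.*

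Proof:

(1) We reduce from Partition. Let $s_1,\dots,s_m$ be positive integers with even sum $2\sigma$. Put $M=2\sigma+1$ and $d_i=(2M+1)(s_1+\dots+s_i)$.

The root holds variables $\alpha_i$ and $\beta_i$ for $i=1,\dots,m$. Each is held by two further agents, one *urgent* and one *patient*, with these weights and deadlines:

| Variable | Weight | Urgent deadline | Patient deadline |
|---|---|---|---|
| $\alpha_i$ | $Ms_i$ | $d_i$ | $d_m+M\sigma$ |
| $\beta_i$ | $(M+1)s_i$ | $d_i+s_i$ | $d_m+(2M+1)\sigma$ |

Let $L$ be an integer exceeding all deadlines. An agent with deadline $d$ shares a new variable, of weight $L-d$, with a new agent that holds nothing else. All interfaces are singletons, so $\lambda=0$.

Consider a schedule of length at most $L$. The root's first call on a variable ends by the urgent deadline. Suppose it is the root's only call on that variable. Then one of the two agents must call the other, so the root's call ends by the urgent deadline minus the weight. This time is $d_i-Ms_i$ for both $\alpha_i$ and $\beta_i$.

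The first calls on $\alpha_1,\beta_1,\dots,\alpha_i,\beta_i$ weigh $d_i$ in total and end by $d_i+s_i<d_i+M$. Every call of the root weighs at least $M$, so they are its first $2i$ calls. The later of the two with index $i$ therefore ends at $d_i$ or after, and its variable needs a second call. Second calls end at $d_m+M$ or after, so they go to patient agents.

Let $J$ be the set of indices for which $\alpha_i$ is the later one. The patient deadlines give

$$\sum_{i\in J}Ms_i\le M\sigma,\qquad\sum_{i\in J}Ms_i+\sum_{i\notin J}(M+1)s_i\le(2M+1)\sigma.$$

These say that $\sum_{i\in J}s_i\le\sigma$ and $\sum_{i\notin J}s_i\le\sigma$. So $J$ solves Partition.

Conversely, given such a $J$, let the root call the urgent agents in order of $i$, with $\alpha_i$ second exactly when $i\in J$. The first agent of each two is informed by $d_i-Ms_i$ and at once calls its patient partner. The root then calls the remaining patient agents, those of the $\alpha_i$ first. Every agent can start its private call by its deadline, so the length is at most $L$.

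(2) Fix a large $q$ and put $\theta=2/(q-1)$. By [4], it is NP-hard to tell whether a $q$-uniform hypergraph with $m$ vertices has a vertex cover of size at most $\theta m$, or none of size less than $m/2$. Taking disjoint copies, we may assume that all degrees are at most $\theta m$.

A *gadget* has one variable for each vertex and each edge. Its *hub* holds them all. A vertex agent holds the variables of its vertex and of the incident edges. An edge agent holds the variable of its edge. The root is the hub of a first gadget. Each edge agent is made the hub of a further gadget with new variables, until there are $q-1$ levels. The size is polynomial for fixed $q$, and the stars at the hubs form a hypertree.

The branches at a hub are the single vertex agents, and the edge agents together with everything below them. Each has only one gate. By Lemma 6, a vertex agent must be called by its hub, and an edge agent by its hub or by an incident vertex agent.

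If there is a small cover, each hub calls its members first, and they call the edge agents. Each level takes time at most $2\theta m$, and each hub finishes within time $m$. The length is at most $2\theta m(q-1)+m=5m$.

Otherwise, consider the moment when the last edge agent of a gadget is informed. The vertices called by the hub so far, together with one vertex from each edge called by the hub, form a cover. So the hub has made at least $m/2$ calls. Following the last edge agent at each level gives length at least $(q-1)m/2$. The ratio $(q-1)/10$ is arbitrarily large. □

## 8 Discussion

### 8.1 Fixed and free hypertrees

The ordering rules of [21], which can be executed in a distributed way [22], remain the right tool once the hypertree, the root and a single criterion are fixed. Example 4 shows that their optimum can exceed ours by a factor of order $n/\log n$. Even when the hypertree is unique, the second part of Theorem 13 approximates every attainable compromise between the two criteria, whose conflict is shown in [21, Example 32].

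The results also apply to parallel propagation in one junction tree, with cliques as agents. Bounded clique size implies bounded $\lambda$. So, when times are proportional to interface table sizes, Theorem 13 covers the choice among all junction trees of a given connected triangulation of bounded width.

### 8.2 Relation to telephone broadcasting

Exact polynomial-time algorithms were known for several subclasses of block graphs: trees [20], fully connected trees [9] and stars of cliques [3]. We are not aware of an earlier one for all block graphs. Among other classes of chordal graphs, Saha and Tale [18] recently proved that the problem is polynomial on split graphs and NP-complete on interval graphs. Approximation schemes are known for unweighted graphs of bounded clique cover number [5] and for certain unions of paths or cycles [2]. Those classes do not include all trees, and those results concern only the length of the schedule.

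### 8.3 Limitations

We assume that an agent can send and absorb a table on any interface it holds, and we do not count the cost of compiling its subnet for this purpose. Links with the same interface and direction must have the same weight. Some such assumption is necessary: with an arbitrary weight for each pair of agents, the single-interface system of Example 4 already contains telephone broadcasting on general graphs.

For $\lambda>0$, our guarantees for complete communication need proportional weights, because the two passes must agree on their entries. Theorem 12, which concerns one pass, does not need them. Finally, the degree of the polynomial in Theorems 12 and 13 grows very quickly with $\lambda$ and the required accuracy, so these two theorems do not provide a practical procedure.

## References

[1] J.R.S. Blair and B.W. Peyton. On finding minimum-diameter clique trees. *Nordic Journal of Computing*, 1(2):173–201, 1994.

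[2] J. Bringolf, H.A. Harutyunyan, S. Kamali, and S.-M. Seyed-Javadi. On hardness and approximation of broadcasting in structured graphs. arXiv:2510.20026.

[3] P. Damaschke. A linear-time optimal broadcasting algorithm in stars of cliques. *Journal of Graph Algorithms and Applications*, 28(1):385–388, 2024.

[4] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.

[5] Y. Egami, T. Gima, T. Hanaka, Y. Kobayashi, M. Lampis, V. Mitsou, E. Nemery, Y. Otachi, M. Vasilakis, and D. Vaz. Broadcasting under structural restrictions. In *Proc. MFCS*, 2025. arXiv:2504.13669.

[6] P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 21(2):194–203, 1975.

[7] M. Elkin and G. Kortsarz. A combinatorial logarithmic approximation algorithm for the directed telephone broadcast problem. *SIAM Journal on Computing*, 35(3):672–689, 2005.

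[8] M. Elkin and G. Kortsarz. Sublogarithmic approximation for telephone multicast. *Journal of Computer and System Sciences*, 72(4):648–659, 2006.

[9] S. Gholami, H.A. Harutyunyan, and E. Maraachlian. Optimal broadcasting in fully connected trees. *Journal of Interconnection Networks*, 23(1), 2023.

[10] M.J. Golin, C. Mathieu, and N.E. Young. Huffman coding with letter costs: a linear-time approximation scheme. *SIAM Journal on Computing*, 41(3):684–713, 2012.

[11] F.V. Jensen and F. Jensen. Optimal junction trees. In *Proc. UAI*, 1994.

[12] J.-M. Koh and D.-W. Tcha. Information dissemination in trees with nonuniform edge transmission times. *IEEE Transactions on Computers*, 40(10):1174–1177, 1991.

[13] W. Höhn, J. Mestre, and A. Wiese. How unsplittable-flow-covering helps scheduling with job-dependent cost functions. arXiv:1403.1376.

[14] G. Kortsarz and D. Peleg. Approximation algorithms for minimum-time broadcast. *SIAM Journal on Discrete Mathematics*, 8(3):401–427, 1995.

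[15] T.W. Lam and F.L. Yue. Optimal edge ranking of trees in linear time. *Algorithmica*, 30(1):12–33, 2001.

[16] J.K. Lenstra, D.B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[17] Z. Luo, W. Van den Broeck, G. Van den Broeck, and Y.R. Wang. Algorithms for optimizing acyclic queries. arXiv:2509.14144.

[18] S. Saha and P. Tale. Telephone broadcast on split and interval graphs. arXiv:2612.48304.

[19] D.B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.

[20] P.J. Slater, E.J. Cockayne, and S.T. Hedetniemi. Information dissemination in trees. *SIAM Journal on Computing*, 10(4):692–701, 1981.

[21] Y. Xiang. A probabilistic framework for multi-agent distributed interpretation and optimization of communication. Manuscript, University of Regina, September 1994.

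[22] Y. Xiang. Distributed scheduling of multiagent communication. In *Proc. First International Conference on Multiagent Systems*, 1995.
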